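\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Law}{\operatorname{Law}}

\begin{document}
\title{A Square-Root Barrier for Polynomial Kernels\\ with Sparse Latent Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koehler and Risteski compared ReLU networks with polynomial kernels on a regression problem whose input is a noisy combination of $k$ columns of an $n\times m$ dictionary. For small $k$ they showed that polynomials of polylogarithmic degree match a two-layer network, and they asked whether such degrees suffice when $k$ is nearly linear in $n$.

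We show that their result extends to $k\approx\sqrt n$ and no further. For \emph{every} dictionary with $m\ge k\sqrt n$ columns, an accurate polynomial needs degree roughly $k/\sqrt n$. For random dictionaries this is tight up to logarithms, while a two-layer network with $2m$ neurons stays accurate at nearly linear sparsity. For mildly overcomplete random dictionaries we also find the exact limiting error below the barrier. Relative to the zero predictor, it descends a staircase $1,\frac13,\frac15,\dots$ at explicit exponents of the sparsity and the degree. At nearly linear sparsity, no polynomial of degree $n^{0.49}$ does asymptotically better than predicting zero. The main tool is a dimension-free Bernstein inequality for polynomials that are bounded only on sparse vectors.
\end{abstract}

\section{Introduction}

Polynomials approximate a ReLU poorly in the uniform norm. It does not follow that they predict poorly, because a predictor only has to be accurate where the data lie. \citet{KR} made this point in a model with sparse latent structure. There a two-layer network predicts well by thresholding, and a polynomial can do the same once its degree is polylogarithmic. They also proved a nearly logarithmic lower bound on the degree. In their regime, polynomial kernels therefore need a quasi-polynomial number of features.

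Their upper bound uses incoherence of the dictionary, which controls combinations of up to about $\sqrt n$ columns. In sparse recovery this restriction is usually an artifact of the analysis. Under the restricted isometry property (RIP), the LASSO works at nearly linear sparsity. It is natural to expect polynomials to follow, and \citet{KR} end by asking whether they do.

We prove that for polynomials the restriction is real, and that no choice of a sufficiently overcomplete dictionary removes it. Beyond $k\approx\sqrt n$ the necessary degree grows like a power of $n$. The same two-layer network keeps working, so the gap between the two classes grows from quasi-polynomial to $\exp(n^{1/2-o(1)})$.

\section{Overview of results}

We use the model of \citet{KR}, with the latent entries normalized to be at most one.
\begin{itemize}
\item The latent vector $Z$ has an arbitrary distribution $\mathcal H$ on $\Sigma_k:=\{z\in[-1,1]^m:|\supp z|\le k\}$.
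\item The input is $X=AZ+\xi$. The dictionary $A\in\R^{n\times m}$ has columns $a_1,\dots,a_m$, and the noise $\xi$ is independent of $Z$. Unless stated otherwise, $\xi\sim N(0,\sigma^2I)$.
\item The label is $Y=\langle w,Z\rangle$, where $w\in\{\pm1\}^m$.
\end{itemize}
Predictors may depend on $A,w,k,\sigma$. The risk of a predictor and the best risk in degree $d$ are
\[
\risk(f):=\sup_{z\in\Sigma_k}\big(\E(f(Az+\xi)-\langle w,z\rangle)^2\big)^{1/2},
\qquad \risk_d:=\inf_{\deg p\le d}\risk(p).
\]
By the minimax theorem, $\risk_d^2=\max_{\mathcal H}\inf_p\E(p(X)-Y)^2$. A lower bound on $\risk_d$ thus holds for a single latent distribution, even if the polynomial is tailored to it. The zero predictor has risk $k$.

\begin{thm}[Informal]
Suppose the noise is small and $\sqrt n\ll k\ll n/\log m$.\\
(1) For a random dictionary, a two-layer ReLU network has risk $o(k)$.\\
(2) For every dictionary with $m\ge k\sqrt n$, a polynomial with risk $o(k)$ needs degree about $k/\sqrt n$. For a random dictionary this degree is enough.\\
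(3) For a mildly overcomplete random dictionary, $\risk_d/k\to1/r$ below this degree, where $r$ is the least odd integer with $(k/(d\sqrt n))^r\gg n/k$.
\end{thm}

Part (1) is standard. Our contributions are (2) and (3), which are stated formally in Section~\ref{sec:main}.

\section{Prior Work}

The closest work is \citet{KR}. They prove a degree lower bound of order $\log n/\log\log n$ for orthogonal dictionaries. For incoherent dictionaries they obtain error $O(k\tau)$ with degree about $(M/\tau)\log^2m$, where $\tau$ is the threshold and $M$ bounds $\|Z\|_1$. In the degree, $M$ serves only to bound the inputs of the neurons. On $\Sigma_k$ we have $M=k$, and our results show that the correct factor for a random dictionary is $1+k/\sqrt n$.

Square-root barriers are known for more demanding recovery tasks. \citet{GKP} show that essentially $k^2$ measurements are necessary and sufficient for a \emph{linear} map to recover every coordinate of every sparse vector; see \citet{IJKM} for related bounds on support recovery. \citet{CLTZ} prove a $k^2$ bound for optimal $\ell_\infty$ recovery under adversarial noise. We ask only for one scalar to constant relative accuracy, we need no noise, and we allow degree polynomial in $n$. Lower bounds for low-degree estimation \citep{SW} serve as evidence of computational hardness, whereas our problem is easy. Separations between networks and kernels are also known for other data models \citep{AL,GMMM}.

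Several of our tools come from earlier work. Priors with matching moments are standard in functional estimation \citep{LNS,CL}. Replacing one coordinate at a time is Lindeberg's method, as in \citet{MOO}. Lemma~\ref{lem:spread} adapts the leverage-score reweighting of \citet{CLMMPS}, and property (P3) below is a Kashin representation \citep{LV}. Our Bernstein inequality is in the spirit of \citet{BKSVZ}, who use probabilistic interpolation to prove dimension-free inequalities for product sets. Its proof also uses a crude extrapolation from sparse inputs, of the kind found in \citet{RS}. The amplifying polynomial in Lemma~\ref{lem:denoiser} is standard \citep{DGJSV}.

\section{Main Results}\label{sec:main}

We say that $A$ is $\delta$-RIP if its columns are unit vectors and $\|A_S^\top A_S-I\|\le\delta$ whenever $|S|\le2k$. The letters $C,C_0$ denote sufficiently large absolute constants, and $C$ may change from line to line.

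A \emph{random dictionary} has independent uniform entries $\pm1/\sqrt n$. For random dictionaries we always assume that $n\to\infty$, $m/n\to\infty$ and $k\log m=o(n)$, and that $w$ is fixed before $A$ is drawn. With probability tending to one, the following then hold (Appendix~\ref{app:random}).
\begin{itemize}
\item[(P1)] $A$ is $\delta$-RIP with $\delta=C\sqrt{k\log m/n}$.
\item[(P2)] $\|A\|\le C\sqrt{m/n}$ and $\|Aw\|_2\le2\sqrt m$.
\item[(P3)] For every $y\in\R^n$ and every $|S|\le k$, some $c$ vanishing on $S$ has $Ac=y$ and $\|c\|_\infty\le4\sqrt n\|y\|_2/m$.
\end{itemize}

\subsection{The Benchmark: 2-Layer ReLU Networks}

Consider the soft-thresholding network
\[
f_{NN}(x)=\sum_jw_j\big(\mathrm{ReLU}(\langle a_j,x\rangle-\tau)-\mathrm{ReLU}(-\langle a_j,x\rangle-\tau)\big).
\]
The usual analysis of thresholding under RIP \citep{FR} gives the following (Appendix~\ref{app:relu}).

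\begin{thm}\label{thm:relu}
Suppose $A$ is $\delta$-RIP and $\max\{1/m,\ \delta+C_0\sigma\sqrt{\log m}\}\le\tau\le1$. Then $\risk(f_{NN})=O(k\tau)$. Moreover, for every $\mathcal H$, we have $|f_{NN}(X)-Y|\le11k\tau$ except with probability $2m^{1-C_0^2/2}$.
\end{thm}

For a random dictionary, the risk is thus $o(k)$ whenever $\sigma\sqrt{\log m}\to0$. If $\sigma\ge\sqrt{k/n}$, it is $O(k\sigma\sqrt{\log m})$, which is the guarantee given by the LASSO.

\subsection{A Lower Bound for Every Dictionary}

\begin{thm}\label{thm:lower}
Let $d\ge1$, $m\ge Cn$ and $C\log(md)\le k\le m$, and let $2\le s\le k/3$ be an integer. Put
\[
\kappa=\max\Big\{1,\ \min\Big\{\frac k{\sqrt n},\frac mn\Big\}\Big\},
\qquad \Delta_0=\frac{k}{Cs^3}\min\Big\{1,\frac{\kappa}{d\,k^{1/s}}\Big\}.
\]
For every $A\in\R^{n\times m}$ and all but an $e^{-m/32}$ fraction of the vectors $w$, we have $\risk_d\ge\Delta_0$. Moreover, there is a distribution $\mathcal H$ on $\Sigma_k$ such that, for every noise distribution and every polynomial $p$ of degree at most $d$,
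\[
\Pr\big(|p(X)-Y|>\Delta_0\big)\ge(md)^{-s-4}.
\]
\end{thm}

To read the bound, suppose $k\ge n^{1/2+\epsilon}$, $m\ge k\sqrt n$ and $d\le(k/\sqrt n)^{1-\epsilon}$. We can take $s$ constant, so the error is $\Omega_\epsilon(k)$. In particular, the question of \citet{KR} about polynomials has a negative answer.

The second statement concerns guarantees that hold with high probability. In the range just described, the polynomial fails with probability at least a fixed power of $1/m$. The network can make its failure probability smaller than any such power by increasing $C_0$. Proposition~\ref{prop:rare} shows that the failure probability in the theorem cannot be raised to a constant.

\subsection{A Nearly Matching Upper Bound}

\begin{thm}\label{thm:upper}
Under the assumptions of Theorem~\ref{thm:relu}, there is a polynomial of degree $O((1+\delta\sqrt k)\tau^{-1}\log m)$ with risk $O(k\tau)$.
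\end{thm}

\begin{cor}\label{cor:law}
Let $A$ be a random dictionary, let $k\ge C\log(md)$, and put $K=k/\sqrt n$. With probability tending to one,
\[
\frac1{C\log^3k}\min\Big\{1,\frac{1+K}d\Big\}\le\frac{\risk_d}k\le
C\Big(\frac{1+K}d\log^{3/2}m+\big(\sigma+\sqrt{k/n}\big)\sqrt{\log m}\Big).
\]
\end{cor}

Up to logarithms, the degree needed to match the network's guarantee at a small threshold $\tau$ is therefore $(1+k/\sqrt n)/\tau$.

\subsection{The Exact Risk Below the Barrier}

\begin{thm}[Staircase]\label{thm:stairs}
Fix $\frac12<\alpha\le1$ and $0\le\beta<\alpha-\frac12$. Suppose that
\[
\frac{1-\alpha}{\alpha-\frac12-\beta}
\]
is not an odd integer, and let $r$ be the least odd integer above it. Let $A$ be a random dictionary with $m=n^{1+o(1)}$. Let $k=n^{\alpha+o(1)}$, $r\le d=n^{\beta+o(1)}$ and $\sigma\to0$. Then $\risk_d/k\to1/r$ in probability.
\end{thm}

For $\beta=0$, which includes polylogarithmic degree, the first steps are
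\[
\begin{array}{c|cccc}
\alpha&(\frac34,1]&(\frac58,\frac34)&(\frac7{12},\frac58)&(\frac9{16},\frac7{12})\\[2pt]\hline
\lim\risk_d/k&1&1/3&1/5&1/7
\end{array}
\]
Here degree $r$ already attains the limit, and raising the degree to $n^{o(1)}$ gains nothing. At $\alpha=1$ the staircase collapses to a single jump. If $\sigma\sqrt{\log m}\to0$, the relative risk tends to $1$ for $\beta<\frac12$ and, by Corollary~\ref{cor:law}, to $0$ for $\beta>\frac12$.

\section{Techniques}

The lower bounds rest on the fact that a column $a_j$ can be written in two ways. It equals $Ae_j$, and it also equals $Ac$ for a spread-out vector $c$ with $\|c\|_1\lesssim\sqrt n$. The convex hull of $\Sigma_k$ contains $c$ even after we multiply it by about $k/\sqrt n$. If $p(Az)$ were bounded on the convex hull, Bernstein's inequality would show that each derivative of $p$ along $a_j$ gains a factor $d\sqrt n/k$. However, we only know a bound on $\Sigma_k$, which has empty interior. Our main lemma shows that derivatives obey the same estimate regardless.

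Along each column, $p$ therefore behaves like a polynomial of much smaller degree. It can see only the first few moments of the latent coordinates. We change these moments as if $Z$ were being translated along the kernel of $A$, while keeping $Z$ sparse. The mean label moves, and the mean prediction does not.

For the sharp result we let a few coordinates take values far outside $[-1,1]$, which cancels further moments at little cost. These coordinates are not legal, but (P3) lets us reproduce their effect on $X$ by slightly biasing all the others. The moments of order at most $r$ cannot be cancelled in this way. They leave a one-dimensional problem: approximate $t$ on $[-1,1]$ by a polynomial of degree $r$ with no linear term. Its value is $1/r$.

The upper bounds apply a univariate polynomial to each $\langle a_j,X\rangle$. A few of these inputs can be as large as about $k/\sqrt n$, and the degree is spent on keeping their contribution small.

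We use three classical inequalities \citep{Riv}. If $f$ has degree at most $d$ and $|f|\le1$ on $[-1,1]$, then
\begin{equation}\label{eq:markov}
\max_{[-1,1]}|f'|\le d^2,\qquad |f^{(s)}(0)|\le d^s,\qquad |f(t)|\le(2|t|)^d\quad\text{for real }|t|\ge1.
\end{equation}

\section{Part 1: Lower Bounds for Polynomial Kernels}

\subsection{Warmup: Linear Predictors}

\begin{lem}\label{lem:kernel}
Let $I\subset[m]$ have size $N\ge Cn$. For all but an $e^{-N/16}$ fraction of the vectors $w$, there is $v\in\ker A$ supported on $I$ with $\|v\|_\infty\le1$ and $\langle w,v\rangle\ge N/4$.
\end{lem}

The lemma settles the case of degree one. The bias of an affine predictor is affine in $z$, so a bound on $\Sigma_k$ extends to the convex hull. The hull contains $\pm(k/m)v$. Taking $I=[m]$, these two points have the same input, and their labels differ by at least $k/2$. Hence $\risk_1\ge k/4$.

\begin{proof}
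By duality, the largest possible $\langle w,v\rangle$ equals $\min_x\sum_{j\in I}|w_j-\langle a_j,x\rangle|$. If this is below $N/4$, then $w_I$ is within Hamming distance $N/4$ of a sign pattern cut out by a homogeneous halfspace. There are at most $(eN/n)^n$ such patterns by Sauer's lemma. Each accounts for at most an $e^{-N/8}$ fraction of the vectors $w$ by Hoeffding's inequality.
\end{proof}

\subsection{Main Technique: A Bernstein Inequality for Sparse Vectors}

Let $\|c\|_{(k)}=\max\{\|c\|_\infty,\|c\|_1/k\}$, and write $\partial_c$ for the derivative along $c$.

\begin{lem}[Sparse Bernstein inequality]\label{lem:bern}
Let $1\le s\le k$ and $c_1,\dots,c_s\in\R^m$. Every real polynomial $F$ of degree at most $d$ satisfies
\[
|\partial_{c_1}\cdots\partial_{c_s}F(0)|\le2(90d)^s\prod_i\|c_i\|_{(k)}\cdot\sup_{\Sigma_k}|F|.
\]
The supremum can be restricted to a set of at most $6dm^s$ points of $\Sigma_k$ that does not depend on $F$.
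\end{lem}

The next lemma supplies the directions in which we differentiate.

\begin{lem}\label{lem:spread}
For every $A\in\R^{n\times m}$, at least $m/2$ columns can be written as $a_j=Ac$ with $\|c\|_\infty\le2n/m$ and $\|c\|_1\le\sqrt{2n}$.
\end{lem}

Finally, we need to imitate a translation without destroying sparsity. Fix points $x_1,\dots,x_s\in[-1,1]$ that maximize the absolute value of the Vandermonde determinant.

\begin{lem}[Absorbing a shift]\label{lem:absorb}
Let $V\in[-b,b]$ be a random variable with $\Pr(V=bx_a)\ge\lambda>0$ for all $a$. There are polynomials $\gamma_1,\dots,\gamma_s$ such that, for $|c|\le b\lambda/(2s^2)$,
\[
\Law(V)+\sum_a\gamma_a(c)\delta_{bx_a}
\]
is the law of a random variable $V^c$, and
\[
\E g(V^c)=\E g(V+c)\ \text{ if }\deg g<s,\qquad
\Pr(V^c\ne0)\le\Pr(V\ne0)+s\lambda,\qquad |\gamma_a'(c)|\le\frac{2s^2}b.
\]
\end{lem}

We first deduce Theorem~\ref{thm:lower} and then prove the three lemmas.

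\subsection{The Lower Bound for Every Dictionary}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
There is a set $I$ of $N\ge m/2$ indices $j$ for which $a_j=Ac$ with $\|c\|_{(k)}\le2/\kappa$. This follows from Lemma~\ref{lem:spread} if $\kappa>1$, and from $c=e_j$ otherwise. Take $v$ from Lemma~\ref{lem:kernel}. Set
\[
k'=\lfloor k/2\rfloor,\quad \rho=\frac{1080d}\kappa,\quad b=\min\Big\{\frac12,\frac1{\rho k^{1/s}}\Big\},\quad
\lambda=\frac k{8sN},\quad h=\frac{b\lambda}{2s^2},\quad\Delta=\frac{hN}{16}.
\]
Then $hN=bk/(16s^3)$, $\Delta\ge\Delta_0$ and $(b\rho)^s\le1/k$.

Fix $p$ and a value of the noise, and let $G(z)=p(Az+\xi)-\langle w,z\rangle$. We construct $\mathcal H$, independently of $p$ and $\xi$, so that $|G(Z)|>\Delta$ with the stated probability. The bound on $\risk_d$ then follows by applying the noiseless case to $x\mapsto\E p(x+\xi)$ and using Jensen's inequality.

\emph{Derivative bounds.} Since $s\ge2$, the identity $a_j=Ac$ gives $\partial_j^sG=\partial_c^sG$. Apply Lemma~\ref{lem:bern} with sparsity $k'\ge k/3$ to $y\mapsto G(u+y/2)$. For each $j\in I$ we obtain a set $\mathcal N_j\subset\frac12\Sigma_{k'}$, which contains $0$ and has at most $7dm^s$ points, such that
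\begin{equation}\label{eq:deriv}
|\partial_j^sG(u)|\le2\rho^s\max_{y\in\mathcal N_j}|G(u+y)|\qquad\text{for all }u.
\end{equation}
Let $\Gamma$ consist of the points $bx_a$ and a grid of $2d^2+1$ equally spaced points from $-b$ to $b$. By \eqref{eq:markov}, the supremum norm of a polynomial of degree at most $d$ on $[-b,b]$ is at most twice that on $\Gamma$.

Write $u^{j\to t}$ for $u$ with its $j$th coordinate replaced by $t$, and let
\[
\mathcal T_j(u)=\{u^{j\to t}+y:t\in\Gamma,\ y\in\mathcal N_j\}.
\]
Call $j\in I$ \emph{clean} for $u$ if $|G|\le\Delta$ on $\mathcal T_j(u)$. This property does not depend on $u_j$. If $j$ is clean, then by \eqref{eq:markov} and \eqref{eq:deriv} the function $g(t)=G(u^{j\to t})$ satisfies
\begin{equation}\label{eq:clean}
|g'|\le2d^2\Delta/b,\qquad |g^{(s)}|\le4\rho^s\Delta\qquad\text{on }[-b,b].
\end{equation}

\emph{A path of distributions.} Apply Lemma~\ref{lem:absorb} to $\Law(V)=(1-s\lambda)\delta_0+\lambda\sum_a\delta_{bx_a}$. For $\theta\in[0,1]$, let $U=U(\theta)$ vanish off $I$ and have independent coordinates $U_j\sim V^{\theta hv_j}$ on $I$. Its expected support size is at most $k/4$. By Chernoff's bound, $\Pr(|\supp U|\ge k')\le e^{-k/108}$.

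Differentiating the moment identity of Lemma~\ref{lem:absorb} shows that, for $\deg g_0<s$,
\[
\sum_a\gamma_a'(c)g_0(bx_a)=\E g_0'(V+c)=\E g_0'(V^c).
\]
For a clean index, take $g_0$ to be the Taylor polynomial of $g$ at zero of degree $s-1$. Then \eqref{eq:clean} gives
\begin{equation}\label{eq:stein}
\Big|\sum_a\gamma_a'(c)g(bx_a)-\E g'(V^c)\Big|
\le\frac{4\Delta}{bk}\Big(\frac{2s^3}{s!}+\frac1{(s-1)!}\Big)\le\frac{40\Delta}{bk}.
\end{equation}

Let $\widetilde G=G\cdot\one_{|G|\le\Delta}$ and $\psi(\theta)=\E\widetilde G(U)$. Let $\pi(\theta)$ be the probability that some index is not clean for $U$. By the product rule,
\[
\psi'(\theta)=h\sum_{j\in I}v_j\,\E\sum_a\gamma_a'(\theta hv_j)\,\widetilde G(U^{j\to bx_a}).
\]
The terms in which $j$ is not clean contribute at most $hN(2s^3/b)\Delta\pi=k\Delta\pi/8$. By \eqref{eq:stein}, the remaining terms are within $40hN\Delta/(bk)\le\Delta/3$ of
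\[
\E\Big[h\sum_{j\text{ clean}}v_j\partial_jG(U)\Big].
\]
If all indices are clean, the bracket equals $h\partial_vG=-h\langle w,v\rangle\le-4\Delta$, because $Av=0$. Otherwise it is at most $kd^2\Delta/8$ by \eqref{eq:clean}. Altogether,
\[
\psi'(\theta)\le-4\Delta(1-\pi)+\frac\Delta3+\frac{kd^2\Delta\pi}4\le\Delta(-3+kd^2\pi).
\]
Since $\psi(1)-\psi(0)\ge-2\Delta$, we conclude that $\int_0^1\pi(\theta)\,d\theta\ge1/(kd^2)$.

\emph{The hard distribution.} Draw $\theta$ uniformly and then draw $U$. If $|\supp U|<k'$, let $Z$ be a uniform point of $\bigcup_{j\in I}\mathcal T_j(U)$. Otherwise let $Z=0$. In the first case the union lies in $\Sigma_k$ and has at most $m\cdot3sd^2\cdot7dm^s\le7d^3m^{s+2}$ points. Therefore
\[
\Pr(|G(Z)|>\Delta)\ge\frac{(kd^2)^{-1}-e^{-k/108}}{7d^3m^{s+2}}\ge(md)^{-s-4}.\qedhere
\]
\end{proof}

We now return to the lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:bern}]
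First let $H$ be homogeneous of degree $s$ with $|H|\le1$ on $\Sigma_k$. We extend this bound in three steps.

Suppose $y\in\mathbb C^m$ is $k$-sparse and $\|y\|_\infty\le1$. Then $\operatorname{Re}(e^{it}y)\in\Sigma_k$, and the coefficient of $e^{ist}$ in $H(\operatorname{Re}(e^{it}y))$ is $2^{-s}H(y)$. Hence $|H(y)|\le2^s$.

Next suppose $\|y\|_\infty\le1$ and $y$ has any number $N$ of nonzero entries. A monomial of $H$ involves at most $s\le k$ variables, so inclusion--exclusion gives
\[
|H(y)|=\Big|\sum_{S\subset\supp y,\ |S|\le s}\ \sum_{S'\subset S}(-1)^{|S\setminus S'|}H(y_{S'})\Big|\le3^N2^s.
\]

Now let $c\in\R^m$ have $\|c\|_{(k)}\le1/16$. The Poisson kernel $P_j(t)=(1-c_j^2)/|e^{it}-c_j|^2$ is everywhere at least
\[
h_j:=\frac{1-|c_j|}{1+|c_j|}\ge1-2|c_j|.
\]
Define independent variables $W_j$ whose laws put mass $h_j$ at $0$ and density $(P_j(t)-h_j)/2\pi$ at $e^{it}$. The Poisson formula gives $\E W_j^l=c_j^l$ for every integer $l\ge0$. Thus $H(c)=\E H(W)$. The support size $N$ of $W$ has mean at most $k/8$, so
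\[
\E[3^N\one_{N>k}]\le e^{-k}\,\E(3e)^N\le e^{-k+(3e-1)k/8}\le1.
\]
The first two steps now give $|H(c)|\le2\cdot2^s$. By homogeneity, $|H(c)|\le2(32\|c\|_{(k)})^s$ for every $c\in\R^m$.

Normalize so that $\|c_i\|_{(k)}=1$. Polarization with independent random signs $\varepsilon_i$ gives
\begin{equation}\label{eq:polar}
|\partial_{c_1}\cdots\partial_{c_s}H|=\Big|\E\,\varepsilon_1\cdots\varepsilon_sH\Big(\sum_i\varepsilon_ic_i\Big)\Big|\le2(32s)^s.
\end{equation}
Finally, let $H$ be the degree-$s$ part of $F$. Applying \eqref{eq:markov} to $t\mapsto F(ty)$ shows that $\sup_{\Sigma_k}|H|\le(d^s/s!)\sup_{\Sigma_k}|F|$. The inequality follows because $s^s/s!\le e^s$ and $32e<90$.

For the last assertion we use the Hahn--Banach and Carath\'eodory theorems. The functional in \eqref{eq:polar} is a combination of at most $m^s+1$ evaluations of $H$ on $\Sigma_k$, with coefficients of total absolute value at most $2(32s)^s$. Likewise, $f\mapsto f^{(s)}(0)$ is a combination of at most $d+2$ evaluations on $[-1,1]$, with total at most $d^s$. Composing the two formulas uses at most $(d+2)(m^s+1)\le6dm^s$ points.
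\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Let $\lambda=2n/m$ and $\epsilon>0$. For $t\in(0,1]^m$, put $M=\epsilon I+\sum_it_ia_ia_i^\top$. The function $\log\det M-\lambda\sum_i\log t_i$ tends to infinity when any $t_i\to0$, so it has a minimizer. At the minimizer, the numbers $\ell_i=t_ia_i^\top M^{-1}a_i$ satisfy $\ell_i\le\lambda$, with equality whenever $t_i<1$. Since $\sum_i\ell_i\le n$, at least $m/2$ indices $j$ have $t_j=1$.

For such $j$, let $c_i=t_ia_i^\top M^{-1}a_j$. Then $|c_i|\le\sqrt{\ell_i\ell_j}\le\lambda$. Also $\|c\|_2^2\le\ell_j\le\lambda$, so $\|c\|_1\le\sqrt{2n}$. Finally, $\|Ac-a_j\|_2^2=\|\epsilon M^{-1}a_j\|_2^2\le\epsilon\lambda$. Let $\epsilon\to0$ along a sequence on which the set of these indices is constant and the vectors $c$ converge.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:absorb}]
Let $L_a$ be the Lagrange polynomials of the nodes $x_a$. Maximality of the determinant gives $|L_a|\le1$ on $[-1,1]$, so $|L_a^{(i)}|\le s^{2i}$ there by \eqref{eq:markov}. Define
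\[
\gamma_a(c)=\E\big[L_a((V+c)/b)-L_a(V/b)\big].
\]
Taylor expansion gives $|\gamma_a'(c)|\le(s^2/b)e^{s^2|c|/b}\le2s^2/b$. Hence $|\gamma_a(c)|\le\lambda$, which proves that the measure is nonnegative and bounds $\Pr(V^c\ne0)$. Lagrange interpolation gives the moment identity, and its case $g=1$ shows that the total mass is one.
\end{proof}

\subsection{The Sharp Lower Bound for Random Dictionaries}

We now prove the lower bound in Theorem~\ref{thm:stairs}. Assume (P1)--(P3), and put $K=k/\sqrt n$ and $\omega=\alpha-\frac12-\beta$. After changing the signs of columns, we may assume $w=\one$. Let $p$ have degree at most $d$ and risk at most $\epsilon k$, where $\epsilon\le1$. Replacing $p$ by $\E p(\cdot+\xi)$, we have
\[
|p(Az)-\langle\one,z\rangle|\le\epsilon k\qquad\text{for }z\in\Sigma_k.
\]
Fix $0<\eta<1/10$, and let $\rho=720d/(\eta^2K)=n^{-\omega+o(1)}$. Since $r\omega>1-\alpha$, we can choose $0<\omega'<\omega$ with $r\omega'>1-\alpha$. Put $R=n^{\omega'}$. For a large enough fixed integer $s>r+2$,
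\begin{equation}\label{eq:params}
\rho R\to0,\qquad m(2\rho R)^s\to0,\qquad kR^{-r}=o(K^2),\qquad(d+\log n)R^2=o(K^2).
\end{equation}
Implied constants below may depend on $\eta,r,s$, and all estimates are uniform in $p$.

Give the polynomials of degree at most $d$ on $\R^n$ the norm
\[
\|f\|_*=\sup_{i\ge0}\ \sup_{\|y_1\|_2,\dots,\|y_i\|_2\le1}\rho^{-i}|\partial_{y_1}\cdots\partial_{y_i}f(0)|.
\]
Then $|f(0)|\le\|f\|_*$. The operator $\partial_y$ has norm at most $\rho\|y\|_2$, so translation by $y$ has norm at most $e^{\rho\|y\|_2}$. For a random $U\in\R^m$, write $P_Uf=\E f(\cdot+AU)$. Call $U$ \emph{admissible} if its coordinates are independent, $\|U\|_\infty\le1-\eta$, and $\E|\supp U|\le(1-2\eta)k$.

\begin{lem}\label{lem:admissible}
For large $n$, every admissible $U$ satisfies $\|P_Up\|_*\le5k$ and $|P_Up(0)-\sum_j\E U_j|\le\epsilon k+1$.
\end{lem}

\begin{lem}\label{lem:replace}
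Suppose $U$ and $U'$ each have independent coordinates bounded by $2R$, and $\E U_j^i=\E(U_j')^i$ for all $j$ and all $i<s$. Then $\|P_{U'}p-P_Up\|_*\le o(1)\|P_Up\|_*$, uniformly in $U,U'$.
\end{lem}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:stairs}]
Reflecting the negative part of a signed measure through the origin produces a positive measure with the same odd moments. We use this observation twice.

\emph{The legal part.} By \eqref{eq:markov}, the functional $g\mapsto g'(0)/r$ has norm at most one on polynomials of degree at most $r$. Represent it by a signed measure on $[-1,1]$ of total variation at most one, reflect the negative part, and put any missing mass at zero. We obtain a variable $\zeta\in[-1,1]$ with $\E\zeta=1/r$ and $\E\zeta^i=0$ for odd $3\le i\le r$.

Let $b=1-\eta$ and $\lambda=\eta k/(sm)$. Let $V$ have law
\[
(1-5\eta)\frac km\Law(b\zeta)+\lambda\sum_a(\delta_{bx_a}+\delta_{-bx_a}),
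\]
with the remaining mass at zero. Then
\[
\Pr(V\ne0)\le(1-3\eta)\frac km,\qquad \mu:=\E V=(1-5\eta)(1-\eta)\frac{k}{rm}.
\]
The central moments $M_i=\E(V-\mu)^i$ satisfy $M_1=0$, $M_i=O(k^2/m^2)$ for odd $3\le i\le r$, and $M_i=O(k/m)$ for odd $r<i<s$.

\emph{The large values.} Choose signed weights at the points $Rl/s$, $1\le l\le\lfloor s/2\rfloor$, whose $i$th moment is $-M_i$ for every odd $i<s$. After dividing the $i$th equation by $R^i$, this is a fixed invertible Vandermonde system. Reflection gives a positive measure $\nu$ on $[-R,R]$ with these odd moments and with total mass
\[
\pi=O\Big(\frac{k^2}{m^2R^3}+\frac k{mR^{r+2}}\Big).
\]
By \eqref{eq:params} and $m\ge n$, the number $N_0=10(m\pi+d+\log n)$ satisfies $N_0R^2=o(K^2)$. In particular, $N_0\le k$.

Let $W\in\R^m$ have independent coordinates with law $(\Law(V-\mu)+\nu)/(1+\pi)$. Their odd moments of order below $s$ vanish. We claim that
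\begin{equation}\label{eq:W}
\|P_Wp\|_*\le7k,\qquad|P_Wp(0)-m\mu|\le\epsilon k+o(k).
\end{equation}
Condition on the set $S$ of coordinates drawn from $\nu$ and on their values. Then $W=V'+y$. Here $V'$ vanishes on $S$ and consists of independent copies of $V$ elsewhere, and the fixed vector $y$ equals $-\mu$ off $S$. By (P2), $\|\mu A\one\|_2\le2k/\sqrt m=o(K)$.

Suppose $|S|\le N_0$. By (P1), $\|Ay\|_2\le4R\sqrt{N_0}+o(K)=o(K)$. Property (P3) gives $c$, vanishing on $S$, with $Ac=Ay$ and $\|c\|_\infty=o(k/m)$. This shift is small enough for Lemma~\ref{lem:absorb}. Let $U$ vanish on $S$ and have independent coordinates $U_j\sim V^{c_j}$ elsewhere. It is admissible, its coordinates have the same moments below order $s$ as those of $V'+c$, and $\sum_j\E U_j=m\mu+o(k)$. Since $P_{V'+y}=P_{V'+c}$, Lemmas~\ref{lem:admissible} and~\ref{lem:replace} give
\[
\|P_{V'+y}p\|_*\le6k,\qquad|P_{V'+y}p(0)-m\mu|\le\epsilon k+o(k).
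\]

For arbitrary $S$, the vector $V'$ is admissible, so $\|P_{V'+y}p\|_*\le5ke^{\rho\|Ay\|_2}\le5ke^{|S|+d}$. Also
\[
\E\big[e^{|S|}\one_{|S|>N_0}\big]\le e^{-N_0}\E e^{2|S|}\le e^{-N_0+7m\pi}\le e^{-10d}n^{-10}.
\]
The event $|S|>N_0$ thus contributes $o(1)$, and \eqref{eq:W} follows by averaging.

Applying \eqref{eq:W} to the polynomial $-p(-x)$ gives $|P_{-W}p(0)+m\mu|\le\epsilon k+o(k)$. On the other hand, Lemma~\ref{lem:replace} applies to $W$ and $-W$, so $P_Wp(0)-P_{-W}p(0)=o(k)$. Hence
\[
\epsilon\ge\frac{m\mu}k-o(1)=\frac{(1-5\eta)(1-\eta)}r-o(1).
\]
Letting $\eta\to0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:admissible}]
Let $k_1=\lfloor\eta k\rfloor\ge d$. By (P3), every $y\in\R^n$ equals $Ac$ with $\|c\|_{(k_1)}\le8\|y\|_2/(\eta K)$. Suppose $\|z\|_\infty\le1-\eta$ and $|\supp z|\le(1-\eta)k$. Then $u\mapsto p(Az+\eta Au)$ is bounded by $2k$ on $\Sigma_{k_1}$, and Lemma~\ref{lem:bern} gives $\|p(\cdot+Az)\|_*\le4k$.

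It remains to treat the event that $N=|\supp U|$ exceeds $(1-\eta)k$, which has probability at most $e^{-\eta^2k/3}$. On it we use $\|p(\cdot+AU)\|_*\le4ke^{\rho N}$ and $|\langle\one,U\rangle|\le m$. Since $\E e^{2\rho N}=e^{o(k)}$, Cauchy--Schwarz shows that its contribution is $o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:replace}]
We have $P_U=\prod_jQ_j$ with $Q_j=\E\exp(U_j\partial_{a_j})$, and similarly $P_{U'}=\prod_jQ_j'$. All these operators commute. For large $n$, expanding the exponentials gives $\|Q_j-I\|\le\frac12$ and $\|Q_j'-Q_j\|\le2(2\rho R)^s$. Thus $\|Q_j'Q_j^{-1}-I\|\le4(2\rho R)^s$, and
\[
\Big\|\prod_jQ_j'Q_j^{-1}-I\Big\|\le e^{4m(2\rho R)^s}-1=o(1).
\]
Apply this operator to $P_Up$.
\end{proof}

\section{Part 2: Matching Polynomial Constructions}

Throughout this section, write
\[
u=A^\top(Az+\xi)=z+\chi+g,\qquad \chi=(A^\top A-I)z,\qquad g=A^\top\xi.
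\]
Each $g_j$ is $N(0,\sigma^2)$. For $|S|\le k$, RIP on $S\cup\supp z$ gives $\|\chi_S\|_2\le\delta\sqrt k$. In particular, if $S_0$ indexes the $k$ largest entries of $|\chi|$, then
\begin{equation}\label{eq:cross}
\|\chi_{S_0}\|_2\le\delta\sqrt k,\qquad|\chi_j|\le\delta\quad\text{for }j\notin S_0.
\end{equation}

Both constructions use a rescaled Chebyshev polynomial. For odd $D$ and $R>0$, let $\phi$ be the odd polynomial of degree $D$ that equals $R\sin(D\arcsin(t/DR))$ on $[-DR,DR]$. It has $\phi'(0)=1$, and $|\phi^{(i)}(0)|\le R^{1-i}$ by \eqref{eq:markov}. Together with $|\sin Dx|\le D|\sin x|$, this gives
\begin{equation}\label{eq:phi}
|\phi(t)|\le\min\{|t|,R\}\ \text{ on }[-DR,DR],\qquad
|\phi(t)-t|\le R\sinh(|t|/R)-|t|\ \text{ on }\mathbb C.
\end{equation}

\subsection{Above the Barrier}

Call $q$ a \emph{$\tau$-denoiser} on an interval if $|q(t)|\le|t|$ and $|q(t)-t|\le3\tau$ there, and $|q|\le\tau/m$ on $[-\tau,\tau]$. The importance of being very small near zero is an insight of \citet{KR}.

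\begin{lem}\label{lem:denoiser}
For $0<\tau\le1\le L$, there is a polynomial $\tau$-denoiser on $[-L,L]$ of degree $O(L\tau^{-1}\log m)$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $q$ from the lemma with $L=4(1+\delta\sqrt k)$, let $d$ be its degree, and put $p(x)=\sum_jw_jq(\langle a_j,x\rangle)$. By Lemma~\ref{lem:threshold}, it suffices to show $\E q(u_j)^4=O(m^2)$.

For $|t|\ge L$, \eqref{eq:markov} gives $|q(t)|\le L(2|t|/L)^d\le Le^{dt^2/L^2}$. Also, $|u_j|\ge L$ implies $|u_j|\le2|g_j|$. Thus $\E q(u_j)^4\le L^4\,\E e^{16dg_j^2/L^2}$. Since $d\sigma^2/L^2=O(\sigma^2\tau^{-2}\log m)=O(C_0^{-2})$, this is at most $2L^4=O(m^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
The upper bound follows from Theorem~\ref{thm:upper} and (P1), using the zero predictor when the bound exceeds one. For the lower bound, (P3) writes every column as $Ac$ with $\|c\|_{(k)}\le4/K$. The proof of Theorem~\ref{thm:lower} therefore applies with $I=[m]$ and $\kappa=\max\{1,K/2\}$. The law of $A$ is invariant under sign changes of columns, so the conclusion of Lemma~\ref{lem:kernel} holds for the fixed $w$ with probability tending to one. Take $s=\lceil\log k\rceil$.
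\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:denoiser}]
Take $R=2\tau$ and the least odd $D$ with $DR\ge L$. Let $J=\lceil8\log m\rceil$, and let $\Psi$ be the polynomial $\Psi(y)=\Pr(\mathrm{Bin}(J,y)\le J/2)$. Define
\[
q(t)=t\,\Psi\big(\phi(t)^2/t^2\big),
\]
which has degree at most $2JD$. On $[-L,L]$ the argument of $\Psi$ lies in $[0,1]$, so $|q(t)|\le|t|$. Markov's inequality gives $1-\Psi(y)\le2y$, so $|q(t)-t|\le|t|\min\{1,2R^2/t^2\}\le3\tau$. For $|t|\le\tau$, \eqref{eq:phi} gives $\phi(t)^2/t^2\ge3/4$. Hoeffding's inequality then gives $|q(t)|\le\tau e^{-J/8}\le\tau/m$.
\end{proof}

\subsection{Below the Barrier}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:stairs}]
For $r=1$, use the zero predictor. Suppose $r\ge3$, and let constants depend on $r$. With $\omega=\alpha-\frac12-\beta$ we have $0<(r-2)\omega<1-\alpha$. Let $D$ be the largest odd integer at most $d/r$, and set
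\[
L=4(1+\delta\sqrt k),\qquad R=L/D=n^{\omega+o(1)}.
\]
Since $\delta^2=n^{\alpha-1+o(1)}$, both $\delta$ and $\delta^2R^{r-2}$ are $n^{-\Omega(1)}$.

Let $q_r$ be the polynomial that equals $t-\frac1r\sin(r\arcsin t)$ on $[-1,1]$. It is odd, has degree $r$ and no linear term, and is within $1/r$ of $t$ on that interval. Put $f=q_r\circ\phi$ and $c_0=\E f'(g_1)$. Our predictor is
\[
p(x)=\sum_jw_j\big(f(\langle a_j,x\rangle)-c_0\langle a_j,x\rangle\big),
\]
which has degree at most $d$.

By \eqref{eq:phi} and Cauchy's estimate, $|f(t)|+|f'(t)|\le Ce^{r|t|}$ on $\mathbb C$, and $f\to q_r$ locally uniformly. On $[-L/2,L/2]$ we have $|\phi'|\le2$, so $|f(t)|+|f'(t)|\le C(1+\min\{|t|,R\})^r$. Use the latter bound when $|g_1|\le L/4$ and the former otherwise. This gives
\begin{equation}\label{eq:fmoment}
\E\big[f(t+g_1)^2+f'(t+g_1)^2\big]\le C(1+\min\{|t|,R\})^{2r}\qquad\text{for real }|t|\le L/4.
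\end{equation}

\emph{Bias.} The mean prediction is $\sum_jw_jh(z_j+\chi_j)$, where $h(t)=\E f(t+g_1)-c_0t$ and $|z_j+\chi_j|\le L/4$. The polynomial $h$ is odd and has $h'(0)=0$. Since $\sigma\to0$, we have $c_0\to0$, and $h\to q_r$ locally uniformly on $\mathbb C$. It follows that $|h(t)-t|\le1/r+o(1)$ on $[-1,1]$, and that $|h(t)|\le C|t|^3$ and $|h'(t)|\le C$ on $[-2,2]$. For $1\le|t|\le L/4$, \eqref{eq:fmoment} gives $|h(t)|\le Ct^2R^{r-2}$. Hence
\[
|h(z_j+\chi_j)-z_j|\le
\begin{cases}
1/r+o(1)+C|\chi_j|&\text{if }|\chi_j|\le1,\ z_j\ne0,\\
C|\chi_j|^3&\text{if }|\chi_j|\le1,\ z_j=0,\\
C\chi_j^2R^{r-2}&\text{if }|\chi_j|>1.
\end{cases}
\]
By \eqref{eq:cross}, the absolute bias is at most
\[
k/r+o(k)+C\big(\delta k+m\delta^3+\delta^2kR^{r-2}\big)=k/r+o(k),
\]
where we used $m\delta^3=k\delta n^{o(1)}$.

\emph{Variance.} The Gaussian Poincar\'e inequality, (P2), \eqref{eq:fmoment} and \eqref{eq:cross} bound the variance by
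\[
\sigma^2\|A\|^2\sum_j\E(f'(u_j)-c_0)^2\le C\frac mn\Big(m+\big(\delta^2kR^{r-2}\big)^2\Big)=o(k^2),
\]
because $2\alpha>1$. Both estimates are uniform over $z\in\Sigma_k$.
\end{proof}

\subsection{Allowing a Larger Failure Probability}

The errors in Theorem~\ref{thm:lower} occur with inverse polynomial probability. A restriction of this kind is necessary, because a polynomial tailored to $\mathcal H$ can usually avoid the neurons with large inputs.

\begin{prop}\label{prop:rare}
Under the assumptions of Theorem~\ref{thm:relu}, for every $\mathcal H$ and $0<\eta<1$, some polynomial of degree $O(\log m/(\eta\tau))$ has error $O(k\tau)$ with probability at least $1-\eta-m^{-10}$.
\end{prop}

\begin{proof}
Take $q$ from Lemma~\ref{lem:denoiser} with $L=4/\eta$. Let $Q$ contain each index independently with probability $\pi=\min\{1,1/(\eta k\tau^2)\}$, and predict $\pi^{-1}\sum_{j\in Q}w_jq(u_j)$. The event $\|g\|_\infty\le\tau-\delta$ fails with probability at most $m^{-10}$. Fix $z$ and $\xi$ for which it holds.

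By \eqref{eq:cross}, at most $4\delta^2k/L^2$ indices have $|u_j|>L$. The set $Q$ meets them with probability at most $\eta/4$. Otherwise, the prediction is unchanged if we redefine $q(t)=t$ outside $[-L,L]$. By Lemma~\ref{lem:threshold}, the modified prediction has mean within $11k\tau$ of $Y$, and variance $O(k(1-\pi)/\pi)=O(\eta k^2\tau^2)$ over $Q$. Chebyshev's inequality gives error $O(k\tau)$ except with probability $\eta/2$. Averaging over $(Z,\xi)$, we can fix a suitable $Q$.
\end{proof}

\section{Conclusions}

In the sparse latent model, polynomials of polylogarithmic degree keep up with two-layer ReLU networks only until the sparsity reaches about $\sqrt n$. Beyond that point the necessary degree is about $k/\sqrt n$. For mildly overcomplete random dictionaries, the best error at smaller degrees is given by a one-dimensional Chebyshev problem.

Our upper bounds stop at relative error about $\sqrt{k/n}$, the accuracy of one round of thresholding. When the noise is smaller than this, the LASSO is more accurate than that round. Theorem~\ref{thm:lower} still applies, but we do not know whether it remains tight. Composing polynomials multiplies their degrees, and it would be interesting to know whether further rounds force the degree well above $\sqrt n$.

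\appendix
\section{Upper Bound via a 2-Layer ReLU Network}\label{app:relu}

We keep the notation $u=z+\chi+g$ and the assumptions of Theorem~\ref{thm:relu}.

\begin{lem}\label{lem:threshold}
(a) Suppose $\|g\|_\infty\le\tau-\delta$ and $q$ is a $\tau$-denoiser on an interval containing every $u_j$. Then $\sum_j|q(u_j)-z_j|\le11k\tau$ and $\sum_jq(u_j)^2=O(k)$.

(b) Suppose $q$ is a $\tau$-denoiser on $[-L,L]$ with $L=4(1+\delta\sqrt k)$, and $\E q(u_j)^4=O(m^2)$ for all $j$ and $z$. Then $x\mapsto\sum_jw_jq(\langle a_j,x\rangle)$ has risk $O(k\tau)$.
\end{lem}

\begin{proof}
Let $S=S_0\cup\supp z$, so $|S|\le2k$. Off $S$ we have $|u_j|\le\tau$ by \eqref{eq:cross}, and these coordinates contribute at most $\tau$ to the first sum. The coordinates in $S$ contribute at most $2k(3\tau+\tau)+\|\chi_S\|_1\le10k\tau$. Also $\sum_jq(u_j)^2\le\|u_S\|_2^2+1=O(k)$. This proves (a).

The condition on $g$ fails with probability at most $2m^{1-C_0^2/2}\le m^{-10}$. When it holds, $\|u\|_\infty\le L$ and (a) applies. The prediction error has $L^4$ norm $O(m^{3/2})$. By Cauchy--Schwarz, the failure event adds $O(m^{-2})=O(\tau^2)$ to the mean squared error. This proves (b).
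\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Soft thresholding is a $\tau$-denoiser on $\R$, and $\E u_j^4=O(m^2)$. Apply Lemma~\ref{lem:threshold}.
\end{proof}

\section{Properties of Random Dictionaries}\label{app:random}

Property (P1) is the standard RIP estimate for subgaussian matrices \citep[Theorem~9.2]{FR}. The bound on $\|A\|$ is the standard operator norm estimate \citep[Theorem~4.4.5]{Ver}. The variable $\|Aw\|_2^2$ has mean $m$ and variance at most $2m^2/n$, so Chebyshev's inequality completes (P2).

For (P3), let $x$ be a unit vector. Khintchine's inequality gives $\E|\langle a_j,x\rangle|\ge1/\sqrt{3n}$. Symmetrization and contraction give
\[
\E\sup_{\|x\|_2=1}\big|\|A^\top x\|_1-\E\|A^\top x\|_1\big|\le4\,\E\Big\|\sum_j\varepsilon_ja_j\Big\|_2\le4\sqrt m=o(m/\sqrt n).
\]
With probability tending to one, we therefore have $\|A^\top x\|_1\ge m/(2\sqrt n)$ for every unit $x$. By (P1), deleting a set $S$ of at most $k$ columns lowers this sum by at most $2\sqrt k\le m/(4\sqrt n)$. The remaining sum is the support function of the convex set $\{Ac:\|c\|_\infty\le1,\ c_S=0\}$. This set thus contains the Euclidean ball of radius $m/(4\sqrt n)$, which is (P3).

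\end{document}
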